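\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bV}{\mathbf{Var}}
\newcommand{\bCov}{\mathbf{Cov}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Two-sample tests that never lose power from more data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-sample test can lose power when observations are added to one of the samples. The weighted edge-count test was introduced to correct an instance of this, but its own power can also fall from nearly one to the significance level. We determine what it costs to remove the defect completely. Every test, on any sample space, can be converted into an exact and unbiased test whose power against every alternative is nondecreasing in each sample size. What the original test detects with sample sizes $(a,b)$ on a dyadic grid, the new test detects with samples larger by a constant factor if $a$ and $b$ are comparable, and by a factor of order $\log\log(b/a)$ if $b\gg a$. The constants depend on neither the test nor the dimension. The iterated logarithm cannot be improved, and an unbounded factor is necessary for the weighted edge-count test itself. Under contiguous alternatives there need be no cost: a local asymptotic power function can be attained by such a monotone test if and only if it is nondecreasing along rays.
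\end{abstract}

\section{Introduction}
\label{sec:intro}

Comparing two samples is among the most common tasks in data analysis, and the observations are now often long vectors, images or networks. The two samples are rarely equally easy to collect. Typically one is scarce and the other keeps growing, and whoever enlarges it expects the test to gain from the effort. In this paper, we ask whether a nonparametric test can guarantee that it does not lose.

Tests based on a similarity graph are a standard tool for such data. \citet{fr79} counted the edges of the minimum spanning tree (MST) of the pooled observations that join the two samples, and \citet{cf17} extended the idea to cover scale alternatives in high dimension. \citet{ccs18} noticed that the power of the edge-count test can drop when one sample is doubled. They took this as evidence of a faulty statistic, traced it to an inflated variance, and proposed the \emph{weighted edge-count test}, for which the drop disappeared in their simulations. Much has since been learned about the null distributions of graph-based tests \citep{zc24} and about their local power \citep{b19,b20,k25,c26}. These results are asymptotic, and they do not give the property that motivated the weights.

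We call a test \emph{monotone} if its power is nondecreasing in each of the two sample sizes, for every pair of distributions and at all sample sizes. Two classical devices give monotonicity, both at an unbounded cost. \citet{l51} built unbiased and consistent tests by applying a binomial test to small independent groups of observations. Their power grows with the number of groups, but they need departures of order $N^{-1/4}$, where $N$ is the total sample size. Sequential tests \citep{dr68,sr24} never withdraw a rejection, so they are monotone along the sampling order, but they have no power against departures of order $N^{-1/2}$ (Section~\ref{sec:relation}).

The analogous question for classification was posed by \citet[Problem 6.16]{dgl96}. \citet{p22} found a universally consistent rule with monotone risk, and \citet{bdkmms22} showed that every classification rule can be made monotone. We borrow from this work the use of geometrically spaced sample sizes, and the idea of offsetting small losses by a deliberate gain at each step. Testing brings two further difficulties. The power of an exact test is fixed on the null hypothesis, so there is no uniform slack to spend, and the inequalities have to hold arbitrarily close to the null. Also, pairs of sample sizes are only partially ordered. One cannot simply discard the surplus of the larger sample, since it can reduce the required size of the smaller one by a polynomial factor \citep{bv15}.

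We show that every two-sample test has a monotone version of exact size, obtained by running the given test on subsamples. The sample sizes need to grow only by a constant times the iterated logarithm of their ratio (Theorem~\ref{thm:upper}), and this order is optimal (Theorem~\ref{thm:lower}). Thus imbalance, which first exposed the problem, is the only source of an unbounded cost. We then characterize the local asymptotic power functions of monotone tests (Theorem~\ref{thm:local}). In particular, the local power of the Kolmogorov--Smirnov test, or of a kernel test, is attained by a test that is exact, unbiased and monotone at all sample sizes.

Section~\ref{sec:problem} sets up the problem and shows that the weighted edge-count test is not monotone. Section~\ref{sec:monotone} constructs the monotone version of a test, and Section~\ref{sec:power} gives matching bounds on its cost. Local power is treated in Section~\ref{sec:asym}, and sequential tests in Section~\ref{sec:relation}. The longer proofs are in the appendices.

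\section{The problem}
\label{sec:problem}

Sample 1 consists of $X_1,\dots,X_m$ drawn from $F_1$, and sample 2 of $Y_1,\dots,Y_n$ drawn from $F_2$, all independent, with values in a measurable space. We write $F=(F_1,F_2)$, $N=m+n$, $p=m/N$ and $q=1-p$, and call $(m,n)$ the \emph{design}. A \emph{test} $\phi$ is a family of rejection probabilities $\phi_{m,n}\in[0,1]$, $m,n\geq 0$, which may use auxiliary randomness. Its power is $\beta^\phi_{m,n}(F)=\bE\,\phi_{m,n}$. Unless stated otherwise, $\bP$, $\bE$ and $\bV$ refer to sampling from $F$.

Fix $\alpha\in(0,1)$. A test has \emph{level} $\alpha$ if $\beta^\phi_{m,n}(H,H)\leq\alpha$ for all $m,n,H$, and is \emph{exact} if equality always holds. It is \emph{monotone} if
\[
\beta^\phi_{m,n}(F)\leq\min\{\beta^\phi_{m+1,n}(F),\ \beta^\phi_{m,n+1}(F)\}\quad\text{for all } m,n,F.
\]
An exact monotone test is unbiased, because its power with no data is $\alpha$.

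Let $R_1$ and $R_2$ be the numbers of MST edges within sample 1 and within sample 2. The weighted edge-count test $\phi^w$ is the level $\alpha$ permutation test that rejects for large values of $R_w=qR_1+pR_2$. Consider the following alternatives on $[0,1]$. For an integer $J\geq1$ and a constant $\kappa>0$, let
\begin{equation}\label{eq:design}
a=2^{4J},\qquad b=2^j\ \ (6J<j\leq 7J),\qquad \rho^2=\kappa\sqrt b/a .
\end{equation}
Note that $\rho\to0$ as $J\to\infty$. Divide $[0,1]$ into $K=b/8$ equal intervals. For $\sigma\in\{-1,1\}^K$, let $v_\sigma$ equal $\sigma_k$ on the left half of the $k$th interval and $-\sigma_k$ on its right half. Let $F^{j,\sigma}$ be the pair in which $F_1$ has density $1+\rho v_\sigma$ and $F_2$ is uniform.

\begin{theorem}\label{thm:problem}
For every $\delta>0$ there is a $\kappa$ such that, for all large $J$ and all $j,\sigma$,
\[
\beta^{\phi^w}_{a,b}(F^{j,\sigma})\geq 1-\delta
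\qquad\text{and}\qquad
\limsup_{n\to\infty}\beta^{\phi^w}_{a,n}(F^{j,\sigma})\leq\alpha .
\]
\end{theorem}

The proof is in Appendix~\ref{app:problem}. As sample 2 grows, it separates all the points of sample 1, and no choice of weights restores the lost edges. We will see in Section~\ref{sec:power} that the difficulty goes beyond this statistic: no monotone test can match $\phi^w$ within a bounded factor in sample size.

\section{The monotone version of a test}
\label{sec:monotone}

We choose a power function that is visibly monotone, and then find a $[0,1]$-valued statistic with that expectation. Power functions built from squares go back to \citet{l51}, and \citet{m25} uses them systematically to construct unbiased tests in multinomial models.

A \emph{coin} is a possibly randomized $\pm1$-valued function of a fixed number of observations from each sample, whose mean is zero whenever $F_1=F_2$. To \emph{toss} a coin several times is to evaluate it on disjoint sets of observations.

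\begin{lemma}\label{lem:V}
Let $\xi_1,\dots,\xi_M$, $M\geq2$, be independent tosses of a coin with mean $\theta$, and let
\[
V=\frac{M^2-(\xi_1+\dots+\xi_M)^2}{M(M-1)} .
\]
Then $0\leq V\leq e^{1/(M-1)}$ and $\bE V=1-\theta^2$.
\end{lemma}

\begin{proof}
We have $0\leq V\leq M/(M-1)$ and $\bE(\sum_i\xi_i)^2=M+M(M-1)\theta^2$.
\end{proof}

Our test will accept with probability $1-\alpha$ times a product of independent statistics of this form. The mean of $V$ does not depend on $M$, while its maximum decreases to one. So by tossing an old coin more often, we make room for new coins and lose none of the old coin's power.

Let $\phi$ be a level $\alpha$ test, and fix $\delta,\gamma\in(0,1)$ for the moment.

\medskip\noindent\emph{Step 1: a coin for each dyadic design.}
Let $a\leq b$ be powers of two. Run $\phi_{a,b}$ on the two samples. Run it again with $a$ further observations from sample 2 in place of sample 1. The \emph{basic coin} is the first decision minus the second, with zero replaced by a fair random sign. Its mean is
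\[
\beta^\phi_{a,b}(F_1,F_2)-\beta^\phi_{a,b}(F_2,F_2)\ \geq\ \beta^\phi_{a,b}(F)-\alpha .
\]
For $a>b$, exchange the roles of the samples. In both cases a toss uses at most $(2a,2b)$ observations.

Put $r=|\log_2(a/b)|$, and let $L=L(r)$ be the smallest power of two with
\begin{equation}\label{eq:L}
e^{-L\delta^2/32}\leq\frac{\delta}{32(1+r)^2}.
\end{equation}
Assign to $(a,b)$ the \emph{cell} $c=(i,j)$ given by $2^i=2La$ and $2^j=2Lb$. We call $i$ its row and $j$ its column. Since $|i-j|=r$, different designs have different cells. The \emph{majority coin} of $c$ is the sign of the sum of $L$ tosses of the basic coin, with ties broken at random. It uses at most $(2^i,2^j)$ observations. Denote its mean by $\theta_c$.

\medskip\noindent\emph{Step 2: screening.}
Take one sequence of screening observations from each sample, shared by all cells. Cell $(i,j)$ tosses its basic coin $L$ times on the first $2^i$ and $2^j$ of them. It is \emph{flagged} if the average is at least $3\delta/4$.

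\medskip\noindent\emph{Step 3: matching.}
Go through the cells in increasing order of $i+j$. \emph{Retain} a flagged cell unless an earlier cell in its row or column has been retained. Each row and each column then has at most one retained cell. The status of $(i,j)$ depends only on cells $(i',j')$ with $i'\leq i$ and $j'\leq j$. Hence the set $S_{I,J}$ of retained cells with $i\leq I$ and $j\leq J$ is determined by the first $2^I$ and $2^J$ screening observations and the auxiliary randomness, and it increases with $I$ and $J$.

\medskip\noindent\emph{Step 4: the product.}
The \emph{age} of $c=(i,j)\in S_{I,J}$ is $k=\min(I-i,J-j)$. Toss its majority coin $M_k=1+\lceil 4(k+1)^2/\gamma\rceil$ times on observations used for nothing else, and form $V_c$ as in Lemma~\ref{lem:V}. Let $\Pi_{I,J}=\prod_{c\in S_{I,J}}V_c$.

\begin{lemma}\label{lem:product}
The statistic $\Pi_{I,J}$ uses at most $73\cdot2^I/\gamma$ observations from sample 1 and $73\cdot 2^J/\gamma$ from sample 2. It satisfies $0\leq\Pi_{I,J}\leq e^\gamma$ and
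\begin{equation}\label{eq:mean}
\bE\,\Pi_{I,J}=\bE\prod_{c\in S_{I,J}}(1-\theta_c^2).
\end{equation}
\end{lemma}

\begin{proof}
Row $i$ has at most one retained cell, whose age is at most $I-i$. Since $M_k\leq6(k+1)^2/\gamma$ and $\sum_{k\geq0}(k+1)^22^{-k}=12$, Step 4 takes at most $\sum_{i\leq I}M_{I-i}2^i\leq72\cdot2^I/\gamma$ observations from sample 1. Screening takes $2^I$ more. Counting by columns gives the bound for sample 2.

A cell of age $k$ lies in row $I-k$ or in column $J-k$, so at most two retained cells have that age. Thus $\log\Pi_{I,J}\leq\sum_k2/(M_k-1)\leq\gamma\pi^2/12\leq\gamma$. Given the outcome of the screening, the $V_c$ are independent with means $1-\theta_c^2$, which gives \eqref{eq:mean}.
\end{proof}

It remains to remove the dependence on $\delta$. For $l=1,2,\dots$, set aside disjoint subsamples of sizes $\lfloor2^{-l}m\rfloor$ and $\lfloor2^{-l}n\rfloor$. On the $l$th pair, compute $\Pi^{(l)}=\Pi_{I,J}$ with $\delta=2^{-l}$, $\gamma=2^{-l}\alpha$, and the largest $I,J\geq0$ for which the bounds of Lemma~\ref{lem:product} fit in the subsamples. If there are none, set $\Pi^{(l)}=1$. The \emph{monotone version} of $\phi$ is
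\begin{equation}\label{eq:psi}
\psi_{m,n}=1-(1-\alpha)\prod_{l\geq1}\Pi^{(l)} .
\end{equation}

\begin{theorem}\label{thm:monotone}
Formula \eqref{eq:psi} defines an exact and monotone test.
\end{theorem}

\begin{proof}
The product lies in $[0,e^\alpha]$ and $(1-\alpha)e^\alpha\leq1$, so $\psi_{m,n}\in[0,1]$. By independence, $1-\beta^\psi_{m,n}(F)=(1-\alpha)\prod_l\bE\,\Pi^{(l)}$. If $F_1=F_2$, every $\theta_c$ is zero and every factor equals one. In general, $I$ and $J$ are nondecreasing in $m$ and $n$, and $S_{I,J}$ increases with them. By \eqref{eq:mean}, every factor is nonincreasing in $m$ and $n$.
\end{proof}

\section{Power analysis}
\label{sec:power}

The cost of monotonicity is governed by
\[
\Lambda(a,b)=\log\big(e+|\log(a/b)|\big),
\]
which equals one for a balanced design.

\begin{theorem}\label{thm:upper}
Let $\phi$ be any level $\alpha$ test on any sample space, and let $\psi$ be its monotone version. For all $F$, all $\delta\in(0,1)$ and all powers of two $a,b$,
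\[
\beta^\phi_{a,b}(F)\geq\alpha+\delta
\quad\Longrightarrow\quad
\beta^\psi_{m,n}(F)\geq1-\delta\ \text{ whenever }\ \min\Big(\frac ma,\frac nb\Big)\geq C\Lambda(a,b).
\]
Here $C=C_0\,\alpha^{-1}\delta^{-4}\log(2/\delta)$, and $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
After decreasing $\delta$ by at most a factor of two, we may assume $\delta=2^{-l}$. As all factors $\bE\,\Pi^{(l')}$ are at most one, it suffices to show $\bE\,\Pi^{(l)}\leq\delta$. Let $c=(i,j)$ be the cell of $(a,b)$. By \eqref{eq:L}, $L$ is at most an absolute multiple of $\delta^{-2}\log(2/\delta)\Lambda(a,b)$. For $C_0$ large, the assumption gives $\lfloor\delta m\rfloor\geq73\cdot2La/(\alpha\delta)$, so $I\geq i$. Likewise $J\geq j$.

Call a cell \emph{misjudged} if its screening average is more than $\delta/4$ away from the mean of its basic coin. By Hoeffding's inequality and \eqref{eq:L}, a cell $(i',j')$ with $|i'-j'|=r$ is misjudged with probability at most $\delta/(16(1+r)^2)$. Each $r$ occurs at most four times in the row and column of $c$. So with probability at least $1-\delta\pi^2/24\geq1-\delta/2$, no cell in that row or column is misjudged.

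On this event $c$ is flagged. Therefore either $c$ or an earlier cell in its row or column is retained. Call that cell $c'$. It belongs to $S_{I,J}$. Since it is flagged and not misjudged, its basic coin has mean at least $\delta/2$. Hoeffding's inequality and \eqref{eq:L} show that its majority coin equals $-1$ with probability at most $\delta/32$, so $1-\theta_{c'}^2\leq\delta/8$. By \eqref{eq:mean}, $\bE\,\Pi^{(l)}\leq\delta/2+\delta/8$.
\end{proof}

\begin{corollary}\label{cor:rates}
Suppose that $\phi$ has power at least $\alpha+\delta$ on a class of alternatives at every design $(n,n)$ with $n\geq n_0\geq1$. Then $\psi$ has power at least $1-\delta$ on that class whenever $\min(m,n)\geq2Cn_0$.
\end{corollary}

This follows by taking $a=b$ to be the power of two in $[n_0,2n_0)$. Since $\psi$ does not depend on the class and $C$ does not depend on the dimension, $\psi$ inherits the minimax and adaptive rates that $\phi$ has in balanced designs, such as those in \citet{kbw22}. The weighted edge-count test on the Euclidean MST is consistent in balanced designs against any two distinct densities \citep{hp99,ccs18}. Its monotone version is therefore consistent as $\min(m,n)\to\infty$, with no condition on $m/n$.

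The next theorem shows that $\Lambda$ is the right order, even if exactness is dropped and the larger sample is free.

\begin{theorem}\label{thm:lower}
Let the sample space be $[0,1]$ and let $\delta\in(0,1)$. There is a constant $c=c(\alpha,\delta)>0$ for which the following hold.
\begin{enumerate}[(i)]
\item There is a level $\alpha$ test $\phi$ with this property. For every monotone level $\alpha$ test $\psi$, there are powers of two $a<b$ with $\Lambda(a,b)$ arbitrarily large, and alternatives $F$, such that
\[
\beta^\phi_{a,b}(F)\geq1-\delta
\qquad\text{and}\qquad
\sup_n\beta^\psi_{m,n}(F)\leq\alpha+\delta\ \text{ for all } m\leq c\,\Lambda(a,b)\,a .
\]
\item The weighted edge-count test $\phi^w$ has the same property, with $m\leq c\sqrt{\Lambda(a,b)}\,a$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A test may look in a new direction each time the larger sample doubles. A monotone test has to keep looking in all the earlier directions, and the smaller sample pays for the multiplicity.

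\begin{remark}
Some restriction to a grid of designs is needed in Theorem~\ref{thm:upper}. If each $b\in[a,2a)$ is given its own direction, the proof of Theorem~\ref{thm:lower}(i) yields a loss of order $\log a$.
\end{remark}

\section{Asymptotics}
\label{sec:asym}

We now ask when the constant factor can be removed as well. In this section the $\sigma$-field is countably generated, as it is for every separable metric space. Let $\nu=\nu(m,n)=mn/N$. A \emph{direction} at a distribution $H$ is a bounded measurable $h$ with $\int h\,dH=0$. For large $\nu$, it defines the contiguous alternative
\[
F^h_{m,n}=\big((1+qh/\sqrt\nu)H,\ (1-ph/\sqrt\nu)H\big).
\]
A test $\phi$ has \emph{local power} $\pi_H$ at $H$ if $\beta^\phi_{n,n}(F^h_{n,n})\to\pi_H(h)$ for every direction $h$. This involves balanced designs only. We say that $\pi_H$ is \emph{nondecreasing along rays} if $t\mapsto\pi_H(th)$ is nondecreasing on $[0,\infty)$ for every $h$.

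\begin{theorem}\label{thm:local}
\begin{enumerate}[(i)]
\item The local power of a monotone test is nondecreasing along rays.
\item For every test $\phi$, there is an exact monotone test $\psi$ with the following two properties. It is consistent against every $F_1\neq F_2$ as $\min(m,n)\to\infty$. At every $H$ where $\phi$ has a local power $\pi_H$ that is nondecreasing along rays with $\pi_H(0)=\alpha$,
\[
\beta^\psi_{m,n}(F^h_{m,n})\to\pi_H(h)\quad\text{as }\min(m,n)\to\infty,\ \text{for every direction } h.
\]
\end{enumerate}
\end{theorem}

A single test $\psi$ serves for all $H$, and the ratio $m/n$ is unrestricted. The proof, in Appendix~\ref{app:local}, first builds a test whose losses of power are small relative to the squared signal. These losses are then absorbed by a product of the statistics in Lemma~\ref{lem:V}, computed from a vanishing fraction of the data.

\begin{remark}
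At a continuous $H$, the Kolmogorov--Smirnov test accepts in the limit on a symmetric convex set of a Gaussian process, so its local power is nondecreasing along rays by the inequality of \citet{a55}. For object data, weight the edges of the complete graph by a bounded positive definite kernel. In balanced designs, the weighted edge-count test is then the kernel test of \citet{g12}. Its local power is $\bP(\sum_i\lambda_i(Z_i+\langle h,e_i\rangle)^2>c_\alpha)$, where the $Z_i$ are independent standard normal, $(\lambda_i,e_i)$ are the eigenpairs of the centered kernel, assumed nonzero, and $c_\alpha$ is the null quantile. Since $\lambda_i\geq0$, part (ii) applies again. The MST test has zero Pitman efficiency \citep{b19}, so for that test Theorem~\ref{thm:upper} is the informative result.
\end{remark}

\section{Relation between monotone tests and sequential tests}
\label{sec:relation}

A sequential test of level $\alpha$ rejects at the design $(n,n)$ if a stopping time $T$ is at most $n$. Under $(H,H)$, we have $\bP(\sqrt n<T<\infty)\to0$. By contiguity, $\bP(\sqrt n<T\leq n)\to0$ under $F^h_{n,n}$. The law of the first $\lfloor\sqrt n\rfloor$ pairs under $F^h_{n,n}$ approaches their null law in total variation, so $\limsup\bP(T\leq\sqrt n)\leq\alpha$. Hence the local power is at most $\alpha$. This is a form of the well-known cost of sequential validity \citep{f64}, and it is paid even in balanced designs.

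A sequential test makes the decision monotone for each data sequence. Our tests make only the probability of rejection monotone, and Theorems~\ref{thm:upper} and~\ref{thm:local} show that this avoids the sequential cost. They are tests for a fixed design and do not permit optional stopping.

\section{Conclusion}
\label{sec:conclusion}

The loss of power observed by \citet{ccs18} can be ruled out for all alternatives and all sample sizes, starting from any test. The worst-case cost is a factor of order $\Lambda(a,b)$ in sample size. There is no first-order cost in local power when the local power is nondecreasing along rays.

These results determine what is possible, and the constructions are not tuned for practice. They are randomized, as a test that is exact at a point mass must be. The constant in Theorem~\ref{thm:upper} is large, and Theorem~\ref{thm:local} gives no rate of convergence. For the weighted edge-count test on the line, the order of the optimal factor lies between $\sqrt\Lambda$ and $\Lambda$, and we have not determined it.

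\appendix

\section{Proof of Theorem \ref{thm:problem}}
\label{app:problem}

Take $J$ large enough that $\rho\leq1$. The constants in $O(\cdot)$ below are absolute. On the line, the MST is the path through the ordered observations. If $\eta\in\{0,1,2\}$ of its end nodes are in sample 1, counting degrees gives
\begin{equation}\label{eq:path}
R_w=R_1+p(N-1-2m+\eta).
\end{equation}

Fix $m=a$ and let $n\to\infty$. The event $\{R_1=0,\ \eta=0\}$ has probability tending to one, both under $F^{j,\sigma}$ and when the two distributions are uniform. On this event the test rejects with a probability that depends only on $(a,n)$. Since the level is $\alpha$, that probability is at most $\alpha+o(1)$. This proves the second assertion.

Now take the design $(a,b)$. Under permutation, $R_1$ has mean $a(a-1)/N$. By \citet[Theorem 3.1 of the arXiv version]{ccs18}, the permutation variance of $R_w$ on a graph with $N-1$ edges is at most
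\[
\frac{ab(a-1)(b-1)}{N(N-2)(N-3)}\leq\frac{a^2}{b}.
\]
By Chebyshev's inequality and \eqref{eq:path}, the test rejects whenever
\begin{equation}\label{eq:reject}
R_1>\frac{a(a-1)}{N}+\frac{a}{\sqrt{\alpha b}}+2 .
\end{equation}

Sample 2 cuts $[0,1]$ into $b+1$ gaps. Let $w_0,\dots,w_b$ be their $F_1$-probabilities. Each is at most twice a uniform spacing, so $\bE\sum_sw_s^k=O(b^{1-k})$ for $k=2,3,4$. Let $U$ be the number of pairs from sample 1 that share a gap. A gap with $k\geq1$ points contributes $\binom k2$ to $U$ and $k-1$ to $R_1$, and the difference lies between $0$ and $\binom k3$. Since $b>a^{3/2}$,
\[
\bE|U-R_1|=O(a^3/b^2)=o(a/\sqrt b).
\]
Given sample 2, $U$ has mean $\binom a2\sum_sw_s^2$ and variance at most $a^2\sum_sw_s^2+a^3\sum_sw_s^3$. Deleting the point between gaps $s-1$ and $s$ changes $\sum_sw_s^2$ by $2w_{s-1}w_s$. The Efron--Stein inequality gives $\bV(\sum_sw_s^2)\leq4\,\bE\sum_sw_s^4=O(b^{-3})$. Altogether, $\bV(U)=O(a^2/b)$.

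With $k(x,y)=(1-|x-y|)^b$,
\[
\bE U=\binom a2\iint(1+\rho v_\sigma(x))(1+\rho v_\sigma(y))\,k(x,y)\,dx\,dy .
\]
We have $\iint k=2/(b+2)$ and $\int k(x,y)\,dy=(2-x^{b+1}-(1-x)^{b+1})/(b+1)$. As $\int v_\sigma=0$, the part of the double integral that is linear in $\rho$ is $O(b^{-2})$. The set of $x$ with $v_\sigma(x)\neq v_\sigma(x+t)$ has length at most $2Kt$, so
\[
\iint v_\sigma(x)v_\sigma(y)k(x,y)\,dx\,dy\geq\frac2{b+2}-8K\int_0^1t(1-t)^b\,dt\geq\frac1{b+2}.
\]
Since $N\geq b+2$, it follows that $\bE U-a(a-1)/N\geq(\kappa/2-o(1))\,a/\sqrt b$. Also $a/\sqrt b\geq a^{1/8}\to\infty$. By Chebyshev's and Markov's inequalities, \eqref{eq:reject} holds with probability at least $1-\delta$ if first $\kappa$ and then $J$ is large. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We average over orthogonal resolutions, as in the lower bound for adaptive testing of \citet{s96}. Throughout, $F_2$ is uniform.

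Suppose we have $J$ finite sets of densities for $F_1$. Let $\mathcal L_j$ be the average of $\prod_{i\leq m_0}f(X_i)$ over the densities $f$ in the $j$th set. Assume that, under the uniform distribution,
\begin{equation}\label{eq:second}
\bE\,\mathcal L_j\mathcal L_{j'}=1\quad(j\neq j'),\qquad \bE\,\mathcal L_j^2\leq\sqrt J .
\end{equation}
Then $J^{-1}\sum_j\mathcal L_j$ has mean one and variance at most $J^{-1/2}$. For every $n$, the corresponding average of $\beta^\psi_{m_0,n}(F)$ is therefore at most $\alpha+J^{-1/4}$. By monotonicity, each power converges to its supremum as $n\to\infty$, so the average of the suprema obeys the same bound. Hence a single one of these alternatives satisfies
\begin{equation}\label{eq:blind}
\beta^\psi_{m,n}(F)\leq\alpha+J^{-1/4}\quad\text{for all } m\leq m_0\text{ and all }n .
\end{equation}

(i) Let $r_0,r_1,\dots$ be the Rademacher functions on $[0,1]$, which are independent fair signs under the uniform distribution. Let $\phi_{a,b}$ reject when the mean of $r_{\lceil\log_2b\rceil}$ in sample 1 exceeds its mean in sample 2 by more than $\sqrt{(1/a+1/b)/\alpha}$. This test has level $\alpha$ by Chebyshev's inequality.

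Put $\kappa=\sqrt{2/\alpha}+\sqrt{2/\delta}$, and take a power of two $a\geq\kappa^2$. For $b=2^ja$ with $J<j\leq2J$, take the single density $1+\kappa a^{-1/2}r_{\log_2b}$. By Chebyshev's inequality, $\phi_{a,b}$ has power at least $1-\delta$ against it. The first condition in \eqref{eq:second} holds by orthogonality, and $\bE\,\mathcal L_j^2\leq\exp(m_0\kappa^2/a)$. So \eqref{eq:blind} holds with $m_0=\lfloor a\log J/(2\kappa^2)\rfloor$.

(ii) Take $\kappa$ from Theorem~\ref{thm:problem}, and for each $j$ in \eqref{eq:design} take the set of all densities $1+\rho v_\sigma$. The functions $v_\sigma$ for different $j$ belong to different levels of the Haar system, so they are orthogonal. This gives the first condition in \eqref{eq:second}. For independent uniform sign vectors $\sigma,\sigma'$,
\[
\bE\,\mathcal L_j^2=\bE\Big(1+\frac{\rho^2}K\sum_k\sigma_k\sigma_k'\Big)^{m_0}
\leq\exp\Big(\frac{m_0^2\rho^4}{2K}\Big)=\exp\Big(\frac{4\kappa^2m_0^2}{a^2}\Big).
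\]
So \eqref{eq:blind} holds with $m_0=\lfloor a\sqrt{\log J}/(3\kappa)\rfloor$.

In both cases $\Lambda(a,b)/\log J\to1$ uniformly in $j$. Letting $J$ grow proves the theorem. \qed

\section{Proof of Theorem \ref{thm:local}}
\label{app:local}

The Kullback--Leibler divergence between the laws of the data under $F^h_{n,n}$ and $F^{h'}_{n,n}$ is at most $\|h-h'\|_{L^2(H)}^2+o(1)$. By Pinsker's inequality, every local power is 1-Lipschitz in $L^2(H)$.

For integers $0<r<s$, the alternative with direction $(r/s)h$ at the design $(r^2k,r^2k)$ is the alternative with direction $h$ at $(s^2k,s^2k)$. So a monotone test has $\pi_H((r/s)h)\leq\pi_H(h)$. Continuity gives part (i).

We prove part (ii) in five steps. Call $H$ \emph{regular} if it satisfies the hypothesis there. Let $\mathcal A$ be a countable algebra that generates the $\sigma$-field, and let $Z$ denote a standard normal vector.

\subsection{Exact tests based on a finite partition}

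A \emph{template} $\tau$ consists of a partition $A_0,\dots,A_d$ into sets of $\mathcal A$, with $d\geq1$ and empty sets allowed, a rational $\varepsilon\in(0,1)$, and a continuous function $g:\R^d\cup\{\infty\}\to(0,1)$ on the one-point compactification. We require that $u(z)=\bE g(z+Z)$ be nondecreasing along rays, with $u(0)=\alpha$. The function $u$ is smooth and 1-Lipschitz. It is minimal at $0$, so $\nabla u(0)=0$.

The \emph{code} of an observation is the index of the set containing it, replaced with probability $\varepsilon$ by a uniform index. For a distribution $H$, let $\bar H\in\R^d$ list the probabilities of the codes $1,\dots,d$. Every code has probability at least $\varepsilon/(d+1)$. With $\Sigma(x)=\mathrm{diag}(x)-xx^\top$, define
\[
\omega_\tau(\nu;F)=u\big(\Sigma(\bar F_2)^{-1/2}\mu\big),\qquad \mu=\sqrt\nu\,(\bar F_1-\bar F_2).
\]
For every $F$, this is nondecreasing in $\nu$, and $|\omega_\tau(\nu;F)-\alpha|\leq C_\tau\min(1,|\mu|^2)$.

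\begin{lemma}\label{lem:calibrate}
There is an exact test $\chi^\tau$ whose power at the design $(a,b)$ differs from $\omega_\tau(\nu(a,b);F)$ by $o(1)\min(1,|\mu|^2)$ as $\min(a,b)\to\infty$. This holds uniformly in $F$ and in $a/b$ in any compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\hat F_1,\hat F_2,\hat H$ be the vectors of code frequencies in the two samples and in the pooled sample, and let $W=\sqrt\nu\,\Sigma(\hat H)^{-1/2}(\hat F_1-\hat F_2)$. Under the null hypothesis, the conditional law of $W$ given $\hat H$ is known. With $\tanh$ applied to each coordinate, put
\[
\chi^\tau=g(W)-\lambda_0-\lambda^\top\tanh(W),
\]
where $(\lambda_0,\lambda)$ depends on $\hat H$ and solves the linear equations
\begin{equation}\label{eq:orth}
\bE(\chi^\tau-\alpha\mid\hat H)=0,\qquad\bE\big((\chi^\tau-\alpha)W\mid\hat H\big)=0
\end{equation}
under that law. Set $\chi^\tau=\alpha$ for those $\hat H$ for which $\Sigma(\hat H)$ is singular, or there is no unique solution, or the resulting function leaves $[0,1]$. The test is exact.

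Consider any sequence of $\hat H$ whose $d+1$ frequencies are all at least $\varepsilon/(2d+2)$. The conditional null law of $W$ has mean zero and covariance $(a+b)/(a+b-1)$ times the identity. It converges to the law of $Z$ by the multivariate hypergeometric central limit theorem. The matrix of \eqref{eq:orth} thus tends to the invertible diagonal matrix with entries $1$ and $\bE(Z_1\tanh Z_1)$, and the right side tends to $(u(0)-\alpha,\nabla u(0))=0$. So $(\lambda_0,\lambda)\to0$ uniformly over these $\hat H$. Since $g$ is bounded away from $0$ and $1$, it follows that $\chi^\tau-g(W)\to0$ in probability, uniformly in $F$.

If $\mu=0$, the codes have the same law in both samples, and both the power and $\omega_\tau$ equal $\alpha$. Otherwise it suffices to consider sequences along which $a/b$ converges, $\bar F_2\to x$, and one of the following three cases occurs.

If $\mu\to\mu_0\neq0$, the central limit theorem shows that the power and $\omega_\tau$ both tend to $u(\Sigma(x)^{-1/2}\mu_0)$. If $|\mu|\to\infty$, then $|W|\to\infty$ in probability, and both tend to $g(\infty)$.

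In the last case, $\mu\to0$ and $\Sigma(x)^{-1/2}\mu/|\mu|\to v$. Take expectations under $(F_2,F_2)$. The likelihood ratio of the codes is $\prod_{i\leq a}(1+|\mu|\zeta_i)$, where the $\zeta_i$ are independent, centered and bounded by $Ca^{-1/2}$. Their $k$th elementary symmetric polynomial has second moment at most $C^{2k}/k!$. With $S=\sum_i\zeta_i$, the likelihood ratio is therefore
\[
1+|\mu|S+\tfrac12|\mu|^2\Big(S^2-\sum_i\zeta_i^2\Big)+O(|\mu|^3)\quad\text{in }L^2 .
\]
Given $\hat H$, $S$ is an affine function of $W$. By \eqref{eq:orth}, $\chi^\tau-\alpha$ is orthogonal to the first two terms. Also $\bCov(\sqrt\nu(\hat F_1-\hat F_2),S)=\mu/|\mu|$. Along a subsequence, $(W,S)$ converges to a centered Gaussian vector $(Z,S_\infty)$ with $\bCov(Z,S_\infty)=v$, and $\sum_i\zeta_i^2\to\bV(S_\infty)$ in probability. The $L^2$ bound gives uniform integrability, so
\[
\frac{\beta^{\chi^\tau}_{a,b}(F)-\alpha}{|\mu|^2}\to\tfrac12\bE\Big[(g(Z)-\alpha)\big((v^\top Z)^2-|v|^2\big)\Big]=\tfrac12v^\top\nabla^2u(0)\,v .
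\]
By Taylor's formula, $(\omega_\tau-\alpha)/|\mu|^2$ has the same limit.
\end{proof}

\subsection{Choosing the template from the data}

For each partition and each $\varepsilon$, keep a countable set of admissible functions $g$ that is dense in the supremum norm. List the resulting templates as $\tau_1,\tau_2,\dots$. For a direction $h$ at $H$, define
\[
\pi^\tau_H(h)=u\big(\Sigma(\bar H)^{-1/2}\bar h\big),\qquad \bar h=(1-\varepsilon)\Big(\int_{A_k}h\,dH\Big)_{k=1}^d .
\]
The length of $\Sigma(\bar H)^{-1/2}\bar h$ is the $L^2$ norm of the conditional expectation of $h$ given the code. It is at most $\|h\|_{L^2(H)}$, so $\pi_H^\tau$ is 1-Lipschitz.

\begin{lemma}\label{lem:select}
There are integers $s_\ell$ and rules $\hat\tau_\ell\in\{\tau_1,\dots,\tau_\ell\}$, based on $s_\ell$ observations from $H$, such that $\bE|\pi_H^{\hat\tau_\ell}(h)-\pi_H(h)|\to0$ for every regular $H$ and every direction $h$.
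\end{lemma}

\begin{proof}
List the $\mathcal A$-simple functions with rational values as $f_1,f_2,\dots$, and let $h_i=f_i-\int f_i\,dH$. The $h_i$ are $L^2(H)$-dense among the directions. By the Lipschitz bounds, it is enough to make $Q(\hat\tau_\ell)\to0$ in probability, where
\[
Q(\tau)=\sum_i2^{-i}|\pi^\tau_H(h_i)-\pi_H(h_i)| .
\]

We first show that $\inf_kQ(\tau_k)=0$. Given finitely many $h_i$, choose a partition into sets of $\mathcal A$ of positive $H$-measure on which they are almost surely constant. If there is only one set, these $h_i$ vanish almost surely and every template fits them. Otherwise, let $x$ list the probabilities of $A_1,\dots,A_d$. The map $h\mapsto z=\Sigma(x)^{-1/2}(\int_{A_k}h\,dH)_k$ is an isometry from the directions constant on these sets onto $\R^d$. By local asymptotic normality, the balanced experiments indexed by $z$ converge to the experiment $\mathcal N(z,I_d)$.

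When experiments converge to a dominated experiment, a pointwise limit of power functions is the power function of a test in the limit experiment \citep[Theorem 15.1]{v98}. So $\pi_H(h)=u_0(z)=\bE g_0(z+Z)$ for some measurable $g_0:\R^d\to[0,1]$. For $0<r<1$, $r'=\sqrt{1-r^2}$ and $s>0$, define
\[
1-g_1(y)=\bE\Big[\big(1-g_0(ry+r'Z)\big)\,e^{-s|r'y-rZ|^2}\Big].
\]
The function $g_1$ is continuous and tends to one at infinity. When $y$ is drawn from $\mathcal N(z,I_d)$ independently of $Z$, the vectors $ry+r'Z$ and $r'y-rZ$ are independent. So $u_1(z)=\bE g_1(z+Z)$ satisfies
\[
1-u_1(z)=(1-u_0(rz))\,(1+2s)^{-d/2}\exp\Big(-\frac{s\,r'^2|z|^2}{1+2s}\Big),
\]
and $u_1$ is nondecreasing along rays. For small $s$, the function $g=\alpha+r(g_1-u_1(0))$ is admissible. As $\varepsilon\to0$, then $s\to0$, then $r\to1$, the corresponding $\pi_H^\tau(h)$ tends to $u_0(z)$. Replacing $g$ by a nearby function from the dense set proves that $\inf_kQ(\tau_k)=0$.

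Next choose $n_\ell\geq\ell$ with $2\|f_i\|_\infty\leq\sqrt{2n_\ell}$ for $i\leq\ell$, and let $b_{\ell i}(H)$ be the power of $\phi_{n_\ell,n_\ell}$ against $F^{h_i}_{n_\ell,n_\ell}$. Write it as the expectation under $H$ of $\phi_{n_\ell,n_\ell}$ times the likelihood ratio. In each factor of that ratio, replace $\int f_i\,dH$ by the value of $f_i$ at a new observation. This gives a bounded unbiased estimator of $b_{\ell i}(H)$ from $4n_\ell$ observations. Each $\pi^{\tau_k}_H(h_i)$ is a uniformly continuous function of finitely many probabilities $H(A)$.

Hence there is an $s_\ell$, not depending on $H$, such that $s_\ell$ observations estimate all $b_{\ell i}(H)$ and $\pi^{\tau_k}_H(h_i)$, $i,k\leq\ell$, to within $1/\ell$ with probability at least $1-1/\ell$. Let $\hat\tau_\ell$ minimize the estimate of $\sum_{i\leq\ell}2^{-i}|\pi_H^\tau(h_i)-b_{\ell i}(H)|$ over $\tau_1,\dots,\tau_\ell$. For regular $H$, this estimate minus $Q(\tau)$ tends to zero in probability, uniformly over these templates. So $Q(\hat\tau_\ell)\to0$ in probability.
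\end{proof}

Compute $\hat\tau_\ell$ from $s_\ell$ extra observations of sample 2, and put
\[
\chi^\ell=\alpha+(1-1/\ell)(\chi^{\hat\tau_\ell}-\alpha),\qquad
\omega_\ell(\nu;F)=\alpha+(1-1/\ell)\big(\bE\,\omega_{\hat\tau_\ell}(\nu;F)-\alpha\big).
\]
Then $\chi^\ell$ is exact, $\chi^1\equiv\alpha$, and $\alpha/\ell\leq\chi^\ell\leq1-(1-\alpha)/\ell$. The law of $\hat\tau_\ell$ does not depend on the design, so $\omega_\ell$ is nondecreasing in $\nu$ for every $F$.

Let $\mathcal A_\ell$ be the finite class of sets that occur in $\tau_1,\dots,\tau_\ell$. These classes increase to $\mathcal A$. Define
\[
D_{\ell,t}=\min\Big(1,\ 2^t\max_{A\in\mathcal A_\ell}|F_1(A)-F_2(A)|^2\Big).
\]
By Lemma~\ref{lem:calibrate} and the bound preceding it, for $k\in\{\ell-1,\ell\}$, for $a,b\in[2^{t-2},2^{t+\ell}]$ and for all $F$,
\begin{equation}\label{eq:stage}
\begin{aligned}
|\omega_k(\nu(a,b);F)-\alpha|&\leq C_\ell D_{\ell,t},\\
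|\beta^{\chi^k}_{a,b}(F)-\omega_k(\nu(a,b);F)|&\leq e_\ell(t)D_{\ell,t},
\end{aligned}
\end{equation}
where $e_\ell(t)\to0$ as $t\to\infty$. Code probabilities are bounded below, so $\Sigma^{-1/2}$ is Lipschitz on their range. After enlarging $C_\ell$, we therefore also have, under $F^h_{m,n}$ and for each of $\tau_1,\dots,\tau_\ell$,
\begin{equation}\label{eq:sigma}
\big|\Sigma(\bar F_2)^{-1/2}\bar h-\Sigma(\bar H)^{-1/2}\bar h\big|\leq C_\ell\|h\|_\infty^2/\sqrt{\nu(m,n)} .
\end{equation}

\subsection{The test}

For $\ell\geq2$, put
\[
K_\ell=8\ell^2|\mathcal A_\ell|,\qquad\eta_\ell=\frac{\alpha}{4800\,\ell^2K_\ell^2},\qquad c_\ell=\frac{\eta_\ell}{18}.
\]
Choose integers $2\leq t_2<t_3<\cdots$ growing so fast that, for all $t\geq t_\ell$,
\begin{gather}
2e_\ell(t)+\frac{2C_\ell}{t_{\ell+1}-t_\ell}\leq\frac{(1-\alpha)c_\ell}{\ell},\label{eq:slow}\\
\max(s_{\ell-1},s_\ell)\leq\frac{2^{t-2}}\ell,\qquad\eta_\ell2^t\geq2\ell,\qquad C_\ell2^{-t/2}\leq\frac1\ell.\label{eq:slow2}
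\end{gather}
This is possible because $C_\ell$, $e_\ell$, $s_\ell$ and $\eta_\ell$ do not depend on the sequence. Let $\ell(t)=\ell$ for $t_\ell\leq t<t_{\ell+1}$, and $\ell(t)=1$ for $t<t_2$. For $s\leq t$,
\begin{equation}\label{eq:ell}
\ell(t)\leq\ell(s)+t-s\leq\ell(s)(t-s+1).
\end{equation}
The \emph{epoch} of $(m,n)$ is $t=\lfloor\log_2\min(m,n)\rfloor$. If $\min(m,n)<2^{t_2}$, set $\psi_{m,n}=\alpha$. Otherwise write $\ell=\ell(t)$ and proceed as follows.

\medskip\noindent\emph{Rounding the design.}
Form the grid of numbers $2^s(1+i/\ell(s))$, where $s\geq0$ and $0\leq i<\ell(s)$. Its spacings $2^s/\ell(s)$ are nondecreasing. Let $m_-$ be the second largest grid point not exceeding $m$. Then $m_-/m\to1$ as $m\to\infty$. Set
\[
a=\lfloor\min(m_-,2^{t+\ell})\rfloor,\qquad b=\lfloor\min(n_-,2^{t+\ell})\rfloor .
\]
Both $a$ and $b$ are nondecreasing in $(m,n)$ and lie in $[2^{t-1},2^{t+\ell}]$. They leave at least $2^{t-1}/\ell$ spare observations in each sample.

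By \eqref{eq:ell}, the interval $[2^{t-1},2^{t+\ell}]$ has at most $2\ell(\ell+1)+1\leq4\ell^2$ grid points. Let $j\leq8\ell^2$ be the sum of the ranks of $a$ and $b$ among their possible values in epoch $t$. Within an epoch, $j$ increases strictly whenever a new observation changes $(a,b)$.

\medskip\noindent\emph{The main test.}
With $w_t=(t-t_\ell+1)/(t_{\ell+1}-t_\ell)$, let $\chi=(1-w_t)\chi^{\ell-1}_{a,b}+w_t\chi^\ell_{a,b}$. By \eqref{eq:slow2}, choosing the templates takes at most $2^{t-2}/\ell$ of the spare observations.

\medskip\noindent\emph{The correction.}
For a set $A$, the difference $1_A(X)-1_A(Y)$, with zero replaced by a fair sign, is a coin with mean $F_1(A)-F_2(A)$. For $s\geq t_2$ and $A\in\mathcal A_{\ell(s)}$, let $\xi_{s,A}$ be the majority of $k_s$ tosses of this coin, where $k_s$ is the largest odd integer not exceeding $\eta_{\ell(s)}2^s$. Let $\theta_{s,A}$ be its mean.

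The mean of the majority of $k=2r+1$ signs with mean $x$ is an odd increasing function of $x$, with derivative $k\binom{2r}r4^{-r}(1-x^2)^r$. For $|x|\leq k^{-1/2}$, this derivative is at least $\sqrt{k/(2e)}\geq\sqrt k/3$. So the squared mean is at least $\min(1,kx^2)/9$. Since $k_t\geq\eta_\ell2^{t-1}$,
\begin{equation}\label{eq:gain}
\prod_{A\in\mathcal A_\ell}(1-\theta_{t,A}^2)\leq1-c_\ell D_{\ell,t}.
\end{equation}

Take $8\ell(s)^2$ copies of each $\xi_{s,A}$ with $t_2\leq s<t$, and $j$ copies of each $\xi_{t,A}$. There are at most $K_{\ell(s)}$ copies with index $s$. Toss each of them
\[
1+\big\lceil2K_{\ell(s)}\,\ell(s)\,(t-s+1)^3/\alpha\big\rceil
\]
times on unused observations, and let $\Gamma$ be the product of the resulting statistics $V$. By Lemma~\ref{lem:V} and \eqref{eq:ell},
\[
\log\Gamma\leq\sum_{s\leq t}\frac{\alpha}{2\ell(s)(t-s+1)^3}\leq\frac\alpha\ell .
\]
The number of observations that $\Gamma$ takes from each sample is at most
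\[
\sum_{s\leq t}\frac{4\cdot2^s(t-s+1)^3}{4800\,\ell(s)}\leq\frac{2^t}{1200\,\ell}\sum_{k\geq0}\frac{(k+1)^4}{2^k}=\frac{2^{t-2}}\ell ,
\]
so the spare observations suffice. Finally, define
\[
\psi_{m,n}=1-(1-\chi)\,\Gamma .
\]
As $(1-\alpha/\ell)e^{\alpha/\ell}\leq1$, this lies in $[0,1]$. By independence, its acceptance probability is $\bE(1-\chi)\,\bE\Gamma$. Under the null hypothesis $\bE\Gamma=1$, so $\psi$ is exact.

\subsection{Monotonicity}

Add one observation to either sample. The power is unchanged if the new epoch is below $t_2$, or if neither the epoch nor $(a,b)$ changes. Otherwise, let $t$ be the new epoch, $\ell=\ell(t)$ and $D=D_{\ell,t}$.

The mean of $\Gamma$ is the product of $1-\theta_{s,A}^2$ over all copies, whatever the numbers of tosses. No copy is removed, and each $\xi_{t,A}$ gains at least one. By \eqref{eq:gain}, $\bE\Gamma$ is multiplied by at most $1-c_\ell D$.

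The old main test has the form $(1-w)\chi^{\ell-1}+w\chi^\ell$ with $0\leq w_t-w\leq1/(t_{\ell+1}-t_\ell)$. This includes the passage into epoch $t_\ell$, where $w=0$, and in particular the passage from the constant test $\chi^1$. The old rounded design lies in $[2^{t-2},2^{t+\ell}]^2$ and is no larger than the new one in either coordinate. Since $\omega_{\ell-1}$ and $\omega_\ell$ are nondecreasing in $\nu$, \eqref{eq:stage} and \eqref{eq:slow} show that $\bE(1-\chi)$ increases by at most $(1-\alpha)c_\ell D/\ell$. Its old value is at least $(1-\alpha)/\ell$, so it is multiplied by at most $1+c_\ell D$.

The acceptance probability of $\psi$ is thus multiplied by at most $(1+c_\ell D)(1-c_\ell D)\leq1$.

\subsection{Consistency and local power}

Let $\min(m,n)\to\infty$, so that $t$, $\ell$ and $k_t$ tend to infinity. If $F_1\neq F_2$, then $F_1(A)\neq F_2(A)$ for some $A\in\mathcal A$. Eventually $\bE\Gamma\leq1-\theta_{t,A}^2$, which tends to zero. So $\psi$ is consistent.

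Now let $H$ be regular and $F=F^h_{m,n}$. Write $\nu=\nu(m,n)$, which lies in $[2^{t-1},2^{t+1}]$. The correction and the choice of templates use $O(2^t/\ell)=o(\nu)$ observations. Their joint law is within $o(1)$ in total variation of their law under $(H,H)$. Since $\Gamma$ is bounded, $\bE\Gamma\to1$.

We have $1/\nu(a,b)=1/a+1/b$, with $m_-/m\to1$, $n_-/n\to1$ and $\nu2^{-t-\ell}\to0$. Hence $\nu(a,b)/\nu\to1$. Moreover,
\[
\omega_\tau(\nu(a,b);F)=u\Big(\sqrt{\nu(a,b)/\nu}\ \Sigma(\bar F_2)^{-1/2}\bar h\Big).
\]
By \eqref{eq:sigma}, \eqref{eq:slow2} and the Lipschitz property of $u$, this equals $\pi^\tau_H(h)+o(1)$, uniformly over $\tau_1,\dots,\tau_\ell$. Lemma~\ref{lem:select} and the total variation bound then show that $\omega_{\ell-1}(\nu(a,b);F)$ and $\omega_\ell(\nu(a,b);F)$ both tend to $\pi_H(h)$. By \eqref{eq:stage} and \eqref{eq:slow}, $\bE\chi\to\pi_H(h)$. Therefore $\beta^\psi_{m,n}(F^h_{m,n})\to\pi_H(h)$. \qed

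\end{document}
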